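# NEAR THE BREAKDOWN RADIUS, IMPROVING PRICES WITH INVALID INSTRUMENTS IS POLYNOMIALLY EASIER THAN MAX–MIN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an instrument may violate exogeneity by a radius $\rho$, a seller can seek a policy that beats a baseline under all demand functions in an ambiguity set at once. Revenue, however, is earned under one demand function, fixed before the sample is drawn. We show that the two goals have different sample complexities.

We consider personalized continuous prices, an interior baseline, and varying-coefficient demand with well-conditioned instrument moments that are $s$-Hölder in $d$ covariates. Suppose the squared breakdown radius exceeds $\rho^2$ by at least a small margin $\Gamma$, and put $K_\Gamma=\Gamma^{-d/(2s)}$. For a fixed small $\rho$, learning any policy with positive worst-case improvement takes order $K_\Gamma/\Gamma$ observations in the minimax sense. Improving revenue with high probability under each demand function takes only order $1/\Gamma+K_\Gamma$, up to a subpolynomial factor in the second term. That term disappears if the joint law of covariates, instrument and price is known. We also determine the costs of a revenue target and of a no-harm guarantee. The lower bounds already hold for linear demand and a binary coupon.

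Finally, suppose $s<d/2$. Under concavity and nondegeneracy conditions, there is a range of margins in which a learned policy earns a $1-o(1)$ fraction of the oracle max–min value under each demand function. In the same range, no rule can uniformly learn a policy whose worst-case improvement is positive.

## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

Instruments for price, such as coupons, often respond to the same unrecorded shocks as demand. Anonymous (2026) addresses this problem with an ambiguity set $\mathcal F(\rho)$ of demand functions whose exogeneity violation is at most $\rho$ in $L^2$. That paper maximizes the worst-case improvement over a baseline. It then takes $\rho$ as large as a revenue target $\delta$ permits, and deduces a guarantee for the true revenue. This raises a basic question: how much data does a seller need to tolerate almost as much invalidity as an oracle who knows the data distribution?

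The answer depends on the order of two quantifiers. Let $\Delta_f(\widehat\pi)$ be the revenue improvement of a learned policy under demand $f$. Max–min learning aims at

$$\Pr\{\Delta_f(\widehat\pi)\ge\delta\ \text{ for all } f\in\mathcal F(\rho)\}\ge1-\alpha. \tag{1}$$

A guarantee for the true revenue requires only

$$\Pr\{\Delta_f(\widehat\pi)\ge\delta\}\ge1-\alpha\quad\text{for all } f\in\mathcal F(\rho). \tag{2}$$

Guarantee (2) is still a worst-case statement, and it places no prior on the violation. It gives up only protection against a demand function chosen after the sampling noise has been seen. The usual way to prove (2) is to prove (1). We show that this route loses a polynomial factor in sample size, whichever algorithm is used.

### 1.2 CONTRIBUTIONS

All results are under Assumption 1. The lower bounds are proved in the coupon model of Example 1, for small $\rho$.

(i) **Sample Complexity of Both Guarantees:** For $\Gamma\le\rho^2/3$ and targets $\delta\le c\Gamma^2/\rho^2$, which is the full feasible range up to a constant, we obtain the following orders (Theorems 1 and 2).

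| Guarantee | Observations needed |
|---|---|
| Max–min improvement (1) | $K_\Gamma/\Gamma$ |
| True improvement (2) | $1/\Gamma+K_\Gamma\delta/\Gamma^2+U$ |
| True improvement, and no harm when the margin is absent | $1/\Gamma+K_\Gamma\delta/\Gamma^2+U+\rho^2/\Gamma^2+\sqrt{K_\Gamma}/\Gamma$ |

Here $U=0$ if the law of covariates, instrument and price is known. Otherwise $U=K_\Gamma\Gamma^{o(1)}$, where the lower bound on $U$ assumes $\Gamma\le\rho^3$. The results cover every $s>0$ and every $d$.

(ii) **An Exponential Gap for Market Segments:** For fixed $\rho$ and at least $\Gamma^{-2}$ unrelated segments of comparable size, max–min learning needs order $1/\Gamma$ observations per segment. True improvement with a no-harm guarantee needs $O(\log(1/\Gamma))$ (Corollary 1).

(iii) **Earning the Max–Min Value:** Under concavity and nondegeneracy conditions, and for margins that vanish slowly enough, our rule earns the oracle max–min value with its exact leading constant (Theorem 3). When $s<d/2$, this includes sample sizes at which (1) is impossible for every $\delta>0$.

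### 1.3 RELATED WORK

**Robust Policy Learning.** Kallus & Zhou (2018), Ben-Michael et al. (2021) and Anonymous (2026) optimize a worst case over an ambiguity set. We take the $L^2$ ambiguity set and the trade-off between target and radius from the last of these. Its regret bound concerns a policy class of fixed dimension, whereas ours is unrestricted. Deaner (2019) and Armstrong & Kolesár (2021) study estimation under approximate moment conditions, and Masten & Poirier (2020) study breakdown frontiers. With valid instruments, Lin & Syrgkanis (2026) obtain a locally improving direction from the first-order condition of a convex projection. Proposition 1 uses an argument of the same type.

**Point Coverage and Set Coverage.** The distinction between (1) and (2) is the policy analogue of the one drawn by Imbens & Manski (2004) for confidence regions. Henry & Onatski (2012) argue that robust policy calls for coverage of the identified set. Andrews & Chen (2025) observe that coverage of the parameter suffices when the loss depends on the parameter. To our knowledge, neither a separation in rates between (1) and (2) nor their sample complexities under invalid instruments was known.

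**Weaker Goals and Related Techniques.** In point-identified problems, Bastani et al. (2026) compare finding an optimal policy, finding an improving policy, and detecting that one exists. Barnhard et al. (2026) control the sampling variation of welfare through stability. Our proofs draw on several known ideas:

- Undersmoothing, so that each linear functional is estimated well (Bickel & Ritov, 2003).
- Averaged stochastic approximation (Polyak & Juditsky, 1992; Bach & Moulines, 2013).
- Cross-product statistics and sign mixtures (Bickel & Ritov, 1988; Ingster & Suslina, 2003).
- Moment matching (Lepski et al., 1999), which Aronow & Lopatto (2026) use for variance estimation under rough designs.

## 2 PRELIMINARIES

### 2.1 PERSONALIZED PRICING WITH AN INVALID INSTRUMENT

We observe $n$ independent copies of $O=(X,Z,P,Y)\sim\mathbb P$, with covariates $X\in[0,1]^d$, instrument $Z$, price $P\in[\underline p,\bar p]$ and demand $Y$. We call the law of $(X,Z,P)$ the *design*. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2(\mathbb P_X)$ inner product and norm, and $\|\cdot\|_{\rm Leb}$ for the Lebesgue $L^2$ norm. Pointwise vector and operator norms are $|\cdot|$, and $^\top$ denotes the adjoint.

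Demand functions have the form $f_\beta(x,p)=\phi(p)^\top\beta(x)$, where the known features $\phi(p)$ lie in a separable Hilbert space $\mathcal H$. Revenue is $R_\beta(x,p)=pf_\beta(x,p)$. A policy is any measurable map $\pi$ from covariates to prices. Its improvement over the known baseline $\pi_0$ is

$$\Delta_{f_\beta}(\pi)=\mathbb E[R_\beta\{X,\pi(X)\}-R_\beta\{X,\pi_0(X)\}].$$

Marginal revenue at the baseline is $m_\beta(x)=D(x)^\top\beta(x)$, where $D(x)=\partial_p\{p\phi(p)\}|_{p=\pi_0(x)}$.

For instrument features $\psi=\psi(Z)\in\mathbb R^L$, define

$$Q(x)=\mathbb E[\psi\psi^\top\mid X=x],\quad A(x)=\mathbb E[\psi\,\phi(P)^\top\mid X=x],\quad r(x)=\mathbb E[\psi Y\mid X=x].$$

Given an optional ridge weight $\lambda\ge0$, put $G=A^\top Q^{-1}A+\lambda I$ and

$$J(\beta)=\mathbb E\big[(r-A\beta)^\top Q^{-1}(r-A\beta)+\lambda|\beta|^2\big],\qquad \mathcal F(\rho)=\{f_\beta: J(\beta)\le\rho^2,\ \sup\nolimits_x|\beta(x)|\le C_0\}.$$

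If $\lambda=0$ and $\psi$ spans the functions of a finite instrument, then $J(\beta)=\mathbb E[\{\mathbb E[Y-f_\beta(X,P)\mid X,Z]\}^2]$. This is the criterion of Anonymous (2026). For other instruments, $J$ uses its projection on $\psi$.

**Assumption 1.** The following hold for known constants $0<c_0<1<C_0$ and $s>0$.

(a) $X$ has a density with values in $[c_0,C_0]$. The quantities $|Y|,|\psi|,|\underline p|,|\bar p|,\lambda$ and the $C^3$ norm of $\phi$ are at most $C_0$. The baseline takes values in $[\underline p+c_0,\bar p-c_0]$.

(b) $Q(x)\succeq c_0I$, $G(x)\succeq c_0I$ and $|D(x)|\ge c_0$ for all $x$.

(c) $Q,A,r,D$ have $s$-Hölder norm at most $C_0$.

Let $\mathcal P$ be the class of such laws. The covariate density need not be smooth. When $\lambda=0$, the condition on $G$ is instrument relevance. When $\lambda\ge c_0$, it holds for every first stage, and $\mathcal H$ may be infinite-dimensional. In that case $\rho$ is a joint budget for invalidity and for the norm of the demand curve.

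**Example 1** (Coupon model). Take $Z\in\{-1,1\}$, $\psi(z)=(1,z)^\top$, $\phi(p)=(1,p-1)^\top$, prices in $[1/2,3/2]$, $\pi_0\equiv1$ and $\lambda=0$. Take $c_0\le1/4$, and $C_0$ sufficiently large in terms of $s$ and $d$.

### 2.2 THREE SAMPLE COMPLEXITIES

Define the *breakdown radius* by

$$\bar\rho^2=\min\{J(\beta):\ \beta\in L^2,\ m_\beta=0\}.$$

It is the smallest violation under which the baseline satisfies the first-order condition for optimal pricing. Let $\mathcal P(\rho,\Gamma)$ consist of the laws in $\mathcal P$ with $\bar\rho^2\ge\rho^2+\Gamma$.

Fix $\alpha\in(0,1/4]$. A *rule* is a possibly randomized map from samples to policies, and it may depend on $\rho,\Gamma,\delta$. We study the least sample size at which some rule achieves each of the following:

- $n_{\rm mm}$: guarantee (1) for all $\mathbb P\in\mathcal P(\rho,\Gamma)$.
- $n_{\rm true}$: guarantee (2) for all $\mathbb P\in\mathcal P(\rho,\Gamma)$.
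- $n_{\rm safe}$: the preceding requirement, together with $\Pr\{\Delta_f(\widehat\pi)<0\}\le\alpha$ for all $\mathbb P\in\mathcal P$ and $f\in\mathcal F(\rho)$.

In the *known-design* version, the rule is also given the design, and we take the worst case over designs. Constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $c_0,C_0,s,d,\alpha$.

## 3 METHODOLOGY

### 3.1 THE MOST ROBUST PRICE DIRECTION

On $\mathbb R^L\times\mathcal H\times\mathbb R$, define

$$\mathsf H(O)=\begin{pmatrix}\psi\psi^\top&\psi\,\phi(P)^\top&0\\ \phi(P)\psi^\top&-\lambda I&-D(X)\\0&-D(X)^\top&0\end{pmatrix},\qquad \mathsf b(O)=\begin{pmatrix}\psi Y\\0\\0\end{pmatrix}.$$

Let $H(x)$ and $b(x)$ be their conditional means given $X=x$. Let $w^\star=(g^\star,\beta^\star,h^\star)$ solve $H(x)w^\star(x)=b(x)$. These are the Lagrange equations for $\bar\rho^2$, and $h^\star$ is the multiplier. For a function $h$, let $\pi[h]$ be $\pi_0+h$ clipped to the price interval.

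**Proposition 1.** *Under Assumption 1, $|H(x)^{-1}|\le C$, the $s$-Hölder norm of $w^\star$ is at most $C$, and $\|h^\star\|\le C\bar\rho$. Every $\beta\in L^2$ satisfies*

$$2\langle h^\star,m_\beta\rangle=\bar\rho^2-J(\beta)+\langle\beta-\beta^\star,G(\beta-\beta^\star)\rangle. \tag{3}$$

*There are constants $\kappa,C$ such that, for all $f_\beta\in\mathcal F(\rho)$ and $h\in L^2$,*

$$\Delta_{f_\beta}(\pi[h])\ge\langle h,m_\beta\rangle-\kappa\|h\|_{\rm Leb}^2, \tag{4}$$

$$2\langle h,m_\beta\rangle\ge\bar\rho^2-\rho^2-C\,\frac{\langle h-h^\star,m_\beta\rangle^2}{\|m_\beta\|^2}\qquad(0/0:=0). \tag{5}$$

A small step along $h^\star$ therefore has positive worst-case improvement whenever $\rho<\bar\rho$. Conversely, suppose that $\rho\ge\bar\rho$, $|\beta^\star|\le C_0$, and $R_{\beta^\star}$ is concave in price. Then the baseline is optimal for a member of $\mathcal F(\rho)$, so no improvement can be guaranteed. This explains the name of $\bar\rho$.

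Inequality (5) is the source of the separation. Consider the second-moment operator of the error $\widehat h-h^\star$. For a fixed $\beta$, the expected loss in (5) is controlled by its *operator norm*. For a $\beta$ chosen after the sample, the corresponding bound is its *trace*. For a nearly unbiased estimator with $K$ parameters, these have orders $1/n$ and $K/n$. Guarantee (2) thus calls for very small bias, and it tolerates large variance.

### 3.2 A NEARLY UNBIASED DIRECTION

Divide $[0,1]^d$ into $K$ congruent cubes $I_j$ with probabilities $p_j$. Let $\ell_j(x)$ be a basis vector for the polynomials of degree at most $\lceil s\rceil-1$, orthonormal under the uniform probability on $I_j$. For an observation in $I_j$, put

$$\mathsf H_j=\ell_j(X)\ell_j(X)^\top\otimes\mathsf H(O),\qquad \mathsf b_j=\ell_j(X)\otimes\mathsf b(O).$$

Let $H_j,b_j$ be their means given $X\in I_j$. The coefficients $w_j=H_j^{-1}b_j$ define a piecewise polynomial $w_K$. Lemma 2 shows that, for $K$ above a constant, $|\mathsf H_j|$, $|\mathsf b_j|$ and $|H_j^{-1}|$ are bounded by a constant $B\ge1$.

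Inverting an empirical version of $H_j$ would in general leave a bias of order $K/n$. We use a recursion whose bias is exponentially small in $n/K$.

Take a subsample of Poisson$(n/4)$ size, and put $T=\lfloor c_0n/(32K)\rfloor$. If cell $j$ has fewer than $4T$ observations, set $\widehat w_j=0$. Otherwise index its observations by superscripts, start from $u_0=0$, and compute

$$u_t=u_{t-1}+\tfrac12B^{-6}\,\mathsf H_j^{(2t-1)}\big(\mathsf b_j^{(2t)}-\mathsf H_j^{(2t)}u_{t-1}\big),\qquad \widehat w_j=\frac1T\sum_{t=T+1}^{2T}u_t. \tag{6}$$

If the design is known, so are $H_j$ and $p_j$. We then use the exactly unbiased estimator

$$\widehat w_j=\frac4{np_j}H_j^{-1}\sum_{i:X_i\in I_j}\mathsf b_j(O_i), \tag{7}$$

which also allows $K>n$.

### 3.3 STEP SIZE AND SAFETY CHECK

**Algorithm 1** Nearly unbiased price improvement

**Require:** The sample, the number of cells $K$, and the target $\delta$. The optional Step 3 also needs $\rho$ and $\Gamma$.

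1. Set aside $\lfloor n/4\rfloor$ observations. Take two further disjoint subsamples of independent Poisson$(n/4)$ sizes. If the data run out, return $\pi_0$.
2. Apply (6) or (7) to the two subsamples, obtaining piecewise polynomials $\widehat w=(\widehat g,\widehat\beta,\widehat h)$ and $\widehat w'=(\widehat g',\widehat\beta',\widehat h')$.
3. (Safety check.) Let $\widehat S$ be the average of $\widehat g^\top\psi\psi^\top\widehat g'+\lambda\widehat\beta^\top\widehat\beta'$ over the observations set aside. With a known design, use its exact expectation over $(X,Z)$. If $\widehat S<\rho^2+\Gamma/2$, return $\pi_0$.
4. Return $\pi[t\widehat h]$ with $t=\sqrt{\delta/\kappa}\,/\|\widehat h\|_{\rm Leb}$, or $\pi_0$ if $\widehat h=0$.

## 4 THEORETICAL RESULTS

In Theorems 1 and 2 and Corollary 1, we assume

$$0<\rho\le1,\qquad 0<\Gamma\le\rho^2/3,\qquad 0<\delta\le c_1\Gamma^2/\rho^2, \tag{8}$$

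where $c_1$ is a sufficiently small constant. Recall that $K_\Gamma=\Gamma^{-d/(2s)}$, and define

$$N_{\rm true}=\frac1\Gamma+\frac{K_\Gamma\delta}{\Gamma^2},\qquad N_{\rm test}=\frac{\rho^2}{\Gamma^2}+\frac{\sqrt{K_\Gamma}}\Gamma.$$

**Theorem 1** (Upper bounds). *Under Assumption 1 and (8), Algorithm 1 with a suitable $K\asymp K_\Gamma$ gives*

$$n_{\rm mm}\lesssim K_\Gamma/\Gamma,\qquad n_{\rm true}\lesssim N_{\rm true}+\overline U,\qquad n_{\rm safe}\lesssim N_{\rm true}+N_{\rm test}+\overline U.$$

*Here $\overline U=0$ for a known design, and $\overline U=K_\Gamma\log(1/\Gamma)$ otherwise. Only the last bound uses the safety check.*

**Theorem 2** (Lower bounds). *In the coupon model there is a constant $\rho_0>0$ such that the following hold under (8) when $\rho\le\rho_0$.*

*(a) If $n\le cK_\Gamma/\Gamma$, then for every rule, even one given the design, some $\mathbb P\in\mathcal P(\rho,\Gamma)$ satisfies*

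$$\Pr\Big\{\inf_{f\in\mathcal F(\rho)}\Delta_f(\widehat\pi)\le-\tfrac14\|\widehat\pi-\pi_0\|^2\Big\}\ge1-e^{-cK_\Gamma}.$$

*In particular, $n_{\rm mm}\gtrsim K_\Gamma/\Gamma$.*

*(b) With a known or unknown design, $n_{\rm true}\gtrsim N_{\rm true}$ and $n_{\rm safe}\gtrsim N_{\rm true}+N_{\rm test}$.*

*(c) With an unknown design and $\Gamma\le\rho^3$, we have $n_{\rm safe}\ge n_{\rm true}\ge K_\Gamma\exp\{-C\sqrt{\log(1/\Gamma)}\}$.*

*(d) For some $\mathbb P\in\mathcal P(\rho,\Gamma)$ and $f\in\mathcal F(\rho)$, no policy has $\Delta_f(\pi)>5\Gamma^2/(4\rho^2)$.*

The lower bounds that do not involve $\delta$ hold even if only a strictly positive improvement is required. All of them use demand functions that are decreasing and linear in price and $s$-Hölder in $x$. Imposing these restrictions on the ambiguity set therefore does not remove the gap.

The max–min complexity is the *product* of $1/\Gamma$ and $K_\Gamma$. For fixed $\rho$ and an unknown design, the complexity of true improvement is essentially their *sum*, even at the largest target in (8). Equivalently, the smallest margins attainable from $n$ observations are

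$$n^{-2s/(2s+d)}\ \ (\text{max–min}),\qquad n^{-\min\{1,\,2s/d\}+o(1)}\ \ (\text{true}),\qquad n^{-\min\{1/2,\,2s/d\}+o(1)}\ \ (\text{safe}).$$

When $s>d/2$, the second margin has exact order $1/n$. A nonparametric pricing rule then tolerates the oracle's level of invalidity up to a parametric error. With a known design and $\delta\le\Gamma/K_\Gamma$, this holds for every $s$ and $d$. The no-harm requirement has its own testing cost, but it still leaves a polynomial gap to max–min learning when $s<d/2$.

**Corollary 1** (Market segments). *Let $X$ take an even number $K\ge\Gamma^{-2}$ of values, each with probability in $[c_0/K,C_0/K]$. Keep Assumption 1 without its density and Hölder conditions. Fix $\rho\le\rho_0$ and assume (8). Then, with an unknown design, $n_{\rm safe}/K\le C_\rho\log(1/\Gamma)$. In the coupon model, $n_{\rm mm}/K\asymp1/\Gamma$.*

Our last result compares the learned policy with the oracle value at the actual law,

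$$M(\rho)=\sup_\pi\inf_{f\in\mathcal F(\rho)}\Delta_f(\pi).$$

Write $k_\beta(x)=-\frac12\partial_p^2R_\beta\{x,\pi_0(x)\}$ and $W=\mathbb E[k_{\beta^\star}(h^\star)^2]$.

**Theorem 3** (Earning the max–min value). *Fix $\rho\in(0,1]$. Let $\mathbb P_n\in\mathcal P$ have margins $\Gamma_n=\bar\rho^2-\rho^2\to0$ with*

$$\Gamma_n\big/\{n^{-1/2}+(\log n/n)^{2s/d}\}\to\infty.$$

*Suppose that, for a fixed $c_2>0$, we have $\|h^\star\|\ge c_2$, $\sup_x|\beta^\star(x)|\le C_0-c_2$, and $\partial_p^2R_{\beta^\star}\le-c_2$ everywhere. Then $M(\rho)=\{1+o(1)\}\Gamma_n^2/(16W)$. A rule that knows neither $\Gamma_n$ nor the design satisfies, for every $\varepsilon>0$,*

$$\inf_{f\in\mathcal F(\rho)}\Pr\{\Delta_f(\widehat\pi)\ge(1-\varepsilon)M(\rho)\}\to1.$$

*The constant is optimal: some $f\in\mathcal F(\rho)$ has $\sup_\pi\Delta_f(\pi)=\{1+o(1)\}M(\rho)$.*

Suppose that $s<d/2$ and $\rho\le\rho_0$. We can then choose $\Gamma_n$ as in Theorem 3 with $\Gamma_n=o(n^{-2s/(2s+d)})$. The laws constructed for Theorem 2(a) meet the conditions of Theorem 3. On all of them, our rule earns essentially the full max–min value under each admissible demand function. Yet every rule, on one of these same laws, has nonpositive worst-case improvement with probability tending to one.

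## 5 SCOPE OF THE RESULTS

The separation concerns small margins and personalized policies. We make no such claim for policy classes of fixed dimension. Our constants depend on $c_0$, so ill-posedness that grows with $n$ is not covered. Theorem 2(a) limits the max–min guarantee itself, and it does not say that a particular max–min algorithm has poor true revenue. For unknown designs, a subpolynomial factor remains between the bounds on $U$. All other terms are determined up to constants.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

Consider the system $H(x)(g,\beta,h)=v$. Eliminating $g$ leaves $G\beta+Dh=v_1$ and $D^\top\beta=v_2$, with $|v_1|+|v_2|\le C|v|$. Since $D^\top G^{-1}D\ge c$, the solution is unique and has norm at most $C|v|$. Inversion has bounded derivatives on operators with bounded inverse, so $w^\star=H^{-1}b$ has bounded Hölder norm.

The equations for $w^\star$ are

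$$g^\star=Q^{-1}(r-A\beta^\star),\qquad A^\top g^\star-\lambda\beta^\star=Dh^\star,\qquad D^\top\beta^\star=0.$$

Thus the quadratic functional $J$ has gradient $-2Dh^\star$ at $\beta^\star$ and Hessian $2G$. Expanding around $\beta^\star$ gives (3) with $J(\beta^\star)$ in place of $\bar\rho^2$. Restricting to $m_\beta=0$ then shows that

$$\bar\rho^2=J(\beta^\star)=\mathbb E[g^{\star\top}Qg^\star+\lambda|\beta^\star|^2]. \tag{9}$$

Since $c_0|h^\star|\le C|g^\star|+\lambda|\beta^\star|$, we obtain $\|h^\star\|\le C\bar\rho$.

Because $m_\beta=D^\top(\beta-\beta^\star)$, the last term of (3) is at least $c\|m_\beta\|^2$. Inequality (5) follows from

$$2|\langle h-h^\star,m_\beta\rangle|\le c\|m_\beta\|^2+c^{-1}\langle h-h^\star,m_\beta\rangle^2/\|m_\beta\|^2.$$

For (4), let $y$ be a proposed price change and $y'$ the change after clipping. Then $|y'|\le|y|$. Also $|y-y'|\le y^2/c_0$, since clipping occurs only if $|y|>c_0$. The first two price derivatives of $R_\beta$ are bounded, so the revenue change is at least $m_\beta y'-Cy'^2\ge m_\beta y-C'y^2$. Integrating over $X$ gives (4). □

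### A.2 PROOF OF THEOREM 1

We extend the sample to an infinite i.i.d. sequence, so that the data never run out. This changes the output with probability at most $e^{-cn}$. The three subsamples are then independent, as are the cells within each Poisson subsample.

**Lemma 1.** *Suppose that $|\mathsf H_j|,|\mathsf b_j|,|H_j^{-1}|\le B$. Given $4T\ge4$ i.i.d. observations from cell $j$, recursion (6) satisfies $|\mathbb E\widehat w_j-w_j|\le Ce^{-cT}$ and $\mathbb E|\widehat w_j-w_j|^2\le C/T$.*

*Proof.* Put $\gamma=B^{-6}/2$ and $e_t=u_t-w_j$. Then $e_t=e_{t-1}-\gamma(V_te_{t-1}-\xi_t)$, where

$$V_t=\mathsf H_j^{(2t-1)}\mathsf H_j^{(2t)},\qquad \xi_t=\mathsf H_j^{(2t-1)}\big(\mathsf b_j^{(2t)}-\mathsf H_j^{(2t)}w_j\big).$$

These are independent of the past, with $|V_t|\le B^2$, $|\xi_t|\le C$, $\mathbb E\xi_t=0$ and $\mathbb EV_t=H_j^2$. As $H_j$ is self-adjoint, $B^{-2}I\preceq H_j^2\preceq B^2I$. Hence, for $t'\ge t$,

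$$\mathbb E[e_{t'}\mid e_t]=(I-\gamma H_j^2)^{t'-t}e_t,\qquad |I-\gamma H_j^2|\le\nu:=1-\gamma B^{-2}.$$

Taking $t=0$ gives the bias bound. Next,

$$\mathbb E[|e_t|^2\mid e_{t-1}]\le(1-2\gamma B^{-2}+2\gamma^2B^4)|e_{t-1}|^2+C=\nu|e_{t-1}|^2+C.$$

Therefore $\sup_t\mathbb E|e_t|^2\le C$ and $|\mathbb Ee_t^\top e_{t'}|\le C\nu^{|t-t'|}$. Summing over $T<t,t'\le2T$ gives the second bound. □

Put $\varsigma=n^{-1}$ for a known design, and $\varsigma=n^{-1}+e^{-cn/K}$ otherwise.

**Lemma 2.** *Suppose that $K\ge C$ and, if the design is unknown, that $n\ge CK$. Then $|\mathsf H_j|,|\mathsf b_j|,|H_j^{-1}|$ are bounded by a constant $B$, and:*

*(a) $\sup_x|w_K(x)-w^\star(x)|\le CK^{-s/d}$.*

*(b) $\sup_x\mathbb E|\widehat w(x)-w_K(x)|^2\le CK/n$.*

*(c) $\mathbb E\langle\widehat w-w_K,v\rangle^2\le C\varsigma\|v\|^2$ for every fixed $v\in L^2$.*

*(d) Some deterministic $S_K\ge0$ satisfies $|S_K-\bar\rho^2|\le CK^{-2s/d}$ and $\mathbb E(\widehat S-S_K)^2\le C\varsigma(S_K+K/n)$.*

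*Proof.* We have $|\ell_j|\le C$ and $\Sigma_j:=\mathbb E[\ell_j\ell_j^\top\mid X\in I_j]\succeq(c_0/C_0)I$. For any $x_j\in I_j$,

$$|H_j-\Sigma_j\otimes H(x_j)|\le CK^{-\min(s,1)/d}.$$

Proposition 1 therefore bounds $|H_j^{-1}|$ once $K$ exceeds a constant.

(a) Let $\widetilde w$ be the Taylor polynomial of $w^\star$ on $I_j$, with coefficients $\widetilde w_j$. Then $|\widetilde w-w^\star|\le CK^{-s/d}$ on $I_j$, and

$$H_j(w_j-\widetilde w_j)=\mathbb E[\ell_j\otimes H(w^\star-\widetilde w)\mid X\in I_j].$$

Hence $|w_j-\widetilde w_j|\le CK^{-s/d}$.

(b) The count in cell $j$ is Poisson with mean at least $c_0n/(4K)\ge8T$. It falls below $4T$ with probability at most $e^{-cn/K}$. Lemma 1 gives

$$|\mathbb E\widehat w_j-w_j|\le Ce^{-cn/K},\qquad \mathbb E|\widehat w_j-w_j|^2\le CK/n. \tag{10}$$

For (7), the compound Poisson formulas give zero bias and the same second bound.

(c) By (10), the squared mean is at most $C\varsigma\|v\|^2$. Put $v_j=\mathbb E[\ell_j\otimes v\,1_{I_j}]$. By Cauchy–Schwarz, $|v_j|^2\le(C/K)\mathbb E[|v|^21_{I_j}]$. Independence of the cells bounds the variance by $\sum_j(CK/n)|v_j|^2\le C\|v\|^2/n$.

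(d) Let $\mathsf N=\operatorname{diag}(\psi\psi^\top,\lambda I,0)\succeq0$, with conditional mean $N(x)$. Put $S_K=\langle w_K,Nw_K\rangle$. By the definition of $w_K$, every piecewise polynomial $v$ of the chosen degree satisfies

$$\langle v,Hw_K\rangle=\langle v,b\rangle. \tag{11}$$

Write $w_K=(g_K,\beta_K,h_K)$ and take $v=(g_K,-\beta_K,h_K)$. The off-diagonal terms cancel, leaving $S_K=\langle b,w_K\rangle$. The same calculation and (9) give $\bar\rho^2=\langle b,w^\star\rangle$. Using (11) once more,

$$\bar\rho^2-S_K=\langle w^\star,H(w^\star-w_K)\rangle=\langle w^\star-w_K,H(w^\star-w_K)\rangle.$$

Part (a) now proves the first claim.

Put $e=\widehat w-w_K$ and $e'=\widehat w'-w_K$. Then

$$\langle\widehat w,N\widehat w'\rangle-S_K=\langle e+e',Nw_K\rangle+\langle e,Ne'\rangle.$$

Since $\|Nw_K\|^2\le CS_K$, part (c) bounds the second moment of the first term by $C\varsigma S_K$. Conditioning on $e'$ and using (c) and (b) bounds that of the second by $C\varsigma K/n$. This settles the known-design case.

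With an unknown design, averaging over the third subsample adds a mean squared error of at most $(C/n)\mathbb E(\widehat w^\top\mathsf N\widehat w')^2$. For fixed $O$, Cauchy–Schwarz and independence give

$$\mathbb E[(\widehat w^\top\mathsf N\widehat w')^2\mid O]\le\{\mathbb E[\widehat w^\top\mathsf N\widehat w\mid O]\}^2\le C(w_K^\top\mathsf Nw_K+K/n)^2.$$

Because $w_K$ is bounded and $K\le n$, the last square can be dropped at the cost of a constant. The added error is thus at most $C(S_K+K/n)/n$. □

*Proof of Theorem 1.* Let $K$ be the least $d$-th power of an integer that is at least $C_1K_\Gamma$. Let $n$ be at least $C_2$ times the claimed bound. We choose $C_1$ large, and then $C_2$ large. Write $\Gamma_{\mathbb P}=\bar\rho^2-\rho^2$. In Steps 1–3 we assume $\Gamma_{\mathbb P}\ge\Gamma/4$.

*Step 1: A sufficient condition.* Let $f_\beta\in\mathcal F(\rho)$. Suppose that, for a small constant $c$,

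$$\langle\widehat h-h^\star,m_\beta\rangle^2\le c\Gamma\|m_\beta\|^2,\qquad 64\kappa\delta\|\widehat h\|_{\rm Leb}^2\le\Gamma_{\mathbb P}^2. \tag{12}$$

Then (5) gives $\langle\widehat h,m_\beta\rangle\ge\Gamma_{\mathbb P}/4$. By (4), the policy in Step 4 of the algorithm gains at least $t\Gamma_{\mathbb P}/4-\delta\ge\delta$.

*Step 2: The norm condition.* Proposition 1 and Lemma 2(a,b) give

$$\mathbb E\|\widehat h\|_{\rm Leb}^2\le C(\rho^2+\Gamma_{\mathbb P}+K/n).$$

By (8), $\delta\rho^2\le c_1\Gamma^2$ and $\delta\le c_1\Gamma$. In all three cases $n\ge C_2K_\Gamma\delta/\Gamma^2$, so $\delta K/n$ is a small multiple of $\Gamma^2$. By Markov's inequality, the second condition of (12) fails with probability at most $\alpha/4$.

*Step 3: The direction condition.* For $n_{\rm mm}$, Lemma 2(a,b) gives

$$\mathbb E\|\widehat h-h^\star\|^2\le C(K/n+K^{-2s/d}),$$

which is an arbitrarily small multiple of $\Gamma$. By Markov and Cauchy–Schwarz, the first condition of (12) holds for all $\beta$ at once with probability at least $1-\alpha/4$.

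For $n_{\rm true}$ and $n_{\rm safe}$, fix $\beta$. Lemma 2(a,c) gives

$$\mathbb E\langle\widehat h-h^\star,m_\beta\rangle^2\le C(\varsigma+K^{-2s/d})\|m_\beta\|^2. \tag{13}$$

We have $n\ge C_2/\Gamma$. With an unknown design, $n\ge C_2\overline U$ also makes $e^{-cn/K}$ an arbitrarily small multiple of $\Gamma^2$. So the first condition of (12) again fails with probability at most $\alpha/4$. This proves the first two bounds.

*Step 4: The safety check.* Now let $\mathbb P\in\mathcal P$ be arbitrary, and put $\Gamma_+=\max(\Gamma,\Gamma_{\mathbb P})$. Lemma 2(d) gives $|S_K-\bar\rho^2|\le\Gamma/8$ and

$$\mathbb E(\widehat S-S_K)^2\le C\{(\rho^2+\Gamma_+)/n+K/n^2+(\varsigma-n^{-1})\}.$$

The right side is an arbitrarily small multiple of $\Gamma_+^2$. Hence $|\widehat S-\bar\rho^2|\le\Gamma_+/4$ with probability at least $1-\alpha/4$. On this event:

- If $\Gamma_{\mathbb P}<\Gamma/4$, the algorithm returns the baseline.
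- If $\Gamma_{\mathbb P}\ge\Gamma/4$ and (12) holds, it either returns the baseline or gains at least $\delta$.
- If $\Gamma_{\mathbb P}\ge\Gamma$, the check is passed.

The failure probabilities, including that of running out of data, sum to at most $\alpha$. □

### A.3 PROOF OF THEOREM 2

**The family.** Let $X$ have a density $q$ with values in $[1/2,3/2]$. Let $Z$ be an independent fair sign and $P=1+Z/2$. Put $e(z)=(1+2z)/\sqrt5$, so that $\mathbb Ee(Z)^2=1$. For functions $\theta,u$ bounded in absolute value by $1/8$, let $Y\in\{0,1\}$ and define

$$\mathbb E[Y\mid X,Z]=\frac12-\frac Z4+\theta(X)e(Z),\qquad f_u(x,p)=1-\frac p2+u(x)\frac{4p-3}{\sqrt5}.$$

All purchase probabilities lie in $[0.08,0.92]$. Here $Q=I$, $A=\operatorname{diag}(1,1/2)$ and $D=(1,1)^\top$. The constraint $m_\beta=0$ reads $(1,2)A\beta=0$, and $(1,2)r=\sqrt5\,\theta$. Moreover, $\mathbb E[Y-f_u(X,P)\mid X,Z]=(\theta-u)e(Z)$. Therefore

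$$\bar\rho^2=\int q\theta^2,\qquad J(f_u)=\int q(\theta-u)^2. \tag{14}$$

In particular $f_{\beta^\star}=1-p/2$, and (3) gives $h^\star=\theta/\sqrt5$. With $h=\pi-1$, the revenue change under $f_u$ is $\sqrt5\,uh-(1/2-4u/\sqrt5)h^2$. Hence

$$\Delta_{f_u}(\pi)\le\sqrt5\int quh-\frac14\int qh^2. \tag{15}$$

Fix a smooth $\chi$ supported in $\{x_1>1/2\}$ with $\int\chi^2=1$. Divide the other half of the cube into a regular grid of $K$ boxes, where $K$ is a $d$-th power, and cut each box into two halves. Let $\chi_j$ be a rescaled copy of a fixed smooth bump, supported in the first half of box $j$, with $\int\chi_j^2=1$. Every $\theta$ and $u$ below has the form

$$a\chi+\epsilon\sum_jz_j\chi_j,\qquad |a|\le2\rho,\quad |z_j|\le2,\quad \Lambda:=K\epsilon^2\le\min(2\rho^2,4K^{-2s/d}).$$

Such a function has supremum norm at most $C\rho\le1/8$ and Hölder norm at most $C(\rho+\sqrt\Lambda K^{s/d})\le C$. So these laws belong to $\mathcal P$.

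Except in part (c), we take $q\equiv1$, so the design is fixed. Unless stated otherwise, $K$ is the largest $d$-th power not exceeding $K_\Gamma$. For a given rule, write $y_j=\int(\widehat\pi-1)\chi_j$.

**A change of measure.** For $\sigma\in\{\pm1\}^K$, let $\mathbb P_\sigma$ have $\theta=a\chi+\epsilon\sum_j\sigma_j\chi_j$, and let $\mathbb P_0$ have $\theta=a\chi$. On the bumps, $Y$ has conditional variance $3/16$ under $\mathbb P_0$. Thus

$$\mathbb E_0\Big[\frac{d\mathbb P_\sigma}{d\mathbb P_0}\frac{d\mathbb P_{\sigma'}}{d\mathbb P_0}\Big]=1+\frac{16}3\epsilon^2\sigma^\top\sigma'. \tag{16}$$

Draw $\sigma$ uniformly. Let $\Pr$ be the joint law when the data come from $\mathbb P_\sigma$, and let $\Pr_0$ be the law when they come from $\mathbb P_0$ independently of $\sigma$. By Cauchy–Schwarz and (16), every event $\mathcal E$ satisfies

$$\Pr(\mathcal E)\le e^{3n\Lambda}\,{\Pr}_0(\mathcal E)^{1/2}. \tag{17}$$

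**Part (a).** Take $\Lambda=4\Gamma$ and $a^2=\rho^2-3\Gamma$, so that $\bar\rho^2=\rho^2+\Gamma$. Let $\mathcal M=\{j:\sigma_jy_j>0\}$ be the set of boxes in which the rule moves in the correct direction.

Under $\Pr_0$, $|\mathcal M|$ is stochastically dominated by Binomial$(K,1/2)$. If $n\le K/(384\Gamma)$, Hoeffding's inequality and (17) give

$$\Pr(|\mathcal M|>3K/4)\le e^{12n\Gamma-K/16}\le e^{-K/32}.$$

The same bound therefore holds for some fixed $\sigma$.

When $|\mathcal M|\le3K/4$, attribute the signal in the boxes of $\mathcal M$ to invalidity, by taking $u=\epsilon\sum_{j\notin\mathcal M}\sigma_j\chi_j$. By (14), $J(f_u)=a^2+\epsilon^2|\mathcal M|\le\rho^2$. By (15),

$$\Delta_{f_u}(\widehat\pi)\le\sqrt5\,\epsilon\sum_{j\notin\mathcal M}\sigma_jy_j-\tfrac14\|\widehat\pi-\pi_0\|^2\le-\tfrac14\|\widehat\pi-\pi_0\|^2.$$

For small $\rho_0$ we have $e^{-K/32}<3/4$, so (1) fails.

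**Part (b).** We prove the four terms separately.

*The term $1/\Gamma$.* Take $K=1$, $\Lambda=\Gamma$, $a=\rho$ and $u=\epsilon\sigma_1\chi_1$. Then $\bar\rho^2=\rho^2+\Gamma$ and $J(f_u)=\rho^2$. By (15), a positive gain requires $\sigma_1y_1>0$. A successful rule thus distinguishes the two signs with error probabilities at most $1/4$. By (16), this is impossible if $n\le c/\Gamma$.

*The term $K_\Gamma\delta/\Gamma^2$.* Return to $K\asymp K_\Gamma$. We may assume $\delta K/\Gamma\ge40$, since otherwise the preceding bound suffices. Take $\Lambda=\Gamma$, $a=\rho$ and $u=\epsilon\sum_j\sigma_j\chi_j$, so that again $\bar\rho^2=\rho^2+\Gamma$ and $J(f_u)=\rho^2$. By (15) and Bessel's inequality,

$$\Delta_{f_u}(\widehat\pi)\le\sqrt5\,\epsilon\,\sigma^\top y-|y|^2/4\le5\epsilon^2(\sigma^\top y/|y|)_+^2.$$

Hoeffding's inequality gives $\Pr_0\{5\epsilon^2(\sigma^\top y/|y|)_+^2\ge\delta\}\le e^{-\delta K/(10\Gamma)}$. If $n\le\delta K/(120\Gamma^2)$, then (17) bounds the average success probability by $e^{-\delta K/(40\Gamma)}\le e^{-1}$.

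*The terms in $N_{\rm test}$.* Under $\theta=\rho\chi$, the demand function with $u=0$ belongs to $\mathcal F(\rho)$. For this function, every departure from the baseline on a set of positive measure loses revenue. A safe rule therefore departs with probability at most $\alpha$.

Under a law of our family with margin $\Gamma$, the set $\mathcal F(\rho)$ contains $f_\theta$, so the rule departs with probability at least $1-\alpha$. The sample law under $\theta=\rho\chi$ must hence be at total variation distance at least $1/2$ from every mixture of such sample laws.

First take $\theta=\sqrt{\rho^2+\Gamma}\,\chi$. Its one-observation $\chi^2$ divergence from $\theta=\rho\chi$ is at most $C\Gamma^2/\rho^2$. This forces $n\gtrsim\rho^2/\Gamma^2$.

Next take the uniform mixture over $\sigma$ with $a=\rho$ and $\Lambda=\Gamma$. By (16), one plus its $\chi^2$ divergence is

$$\mathbb E_{\sigma,\sigma'}\Big(1+\frac{16}3\epsilon^2\sigma^\top\sigma'\Big)^n\le\cosh\Big(\frac{16}3n\epsilon^2\Big)^K\le\exp(Cn^2\Gamma^2/K).$$

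This forces $n\gtrsim\sqrt K/\Gamma$.

**Part (c).** We hide the direction of improvement in a high Fourier harmonic of a phase that determines the covariate density. All limits are as $\Gamma\to0$, uniformly over $\rho\ge\Gamma^{1/3}$.

Let $\ell=\log(1/\Gamma)$, and let $m$ be the least even integer with $m\ge\sqrt\ell$. Put

$$\eta=(2-\sqrt3)^m,\qquad \Lambda=2\Gamma/\eta^2,$$

and let $K$ be the largest $d$-th power not exceeding $\Lambda^{-d/(2s)}$. Then $\Lambda=o(\rho^2)$, $\eta^2\sqrt K\to\infty$, and $K_\Gamma e^{-C\sqrt\ell}\le K\le K_\Gamma$.

Draw independent uniform phases $\vartheta_j\in[0,2\pi)$, and put $\tau_j=\frac12\cos\vartheta_j$. Set $q=1+\tau_j$ on the first half of box $j$, $q=1-\tau_j$ on its second half, and $q=1$ elsewhere. Define

$$\theta=a\chi+\epsilon\sum_j\frac{\chi_j}{1+\tau_j},\qquad u=\epsilon\eta\sum_j\frac{\cos(m\vartheta_j)}{1+\tau_j}\chi_j.$$

*Step 1: The instances are admissible.* By (14),

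$$\bar\rho^2=a^2+\frac\Lambda K\sum_j\frac1{1+\tau_j},\qquad J(f_u)=a^2+\frac\Lambda K\sum_j\frac{\{1-\eta\cos(m\vartheta_j)\}^2}{1+\tau_j}.$$

The Poisson kernel expansion is

$$\frac1{1+\frac12\cos\vartheta}=\frac2{\sqrt3}\Big\{1+2\sum_{k\ge1}(\sqrt3-2)^k\cos(k\vartheta)\Big\}.$$

It gives $\mathbb E[1/(1+\tau_j)]=2/\sqrt3$ and $\mathbb E[\cos(m\vartheta_j)/(1+\tau_j)]=2\eta/\sqrt3$. Consequently,

$$\mathbb E\{\bar\rho^2-J(f_u)\}\ge\Lambda\eta^2(4/\sqrt3-2/\sqrt3)\ge2\Gamma.$$

Since $\Lambda=o(\rho^2)$, we can choose a deterministic $a\in[0,\rho]$ with $\mathbb EJ(f_u)=\rho^2-\Gamma/2$. Both $\bar\rho^2$ and $J(f_u)$ have standard deviation $O(\Lambda/\sqrt K)=o(\Gamma)$. Thus, with probability $1-o(1)$, the law lies in $\mathcal P(\rho,\Gamma)$ and $f_u\in\mathcal F(\rho)$.

*Step 2: The direction is hidden.* The function $q\theta=a\chi+\epsilon\sum_j\chi_j$ does not depend on the phases. The density of an observation is a combination of $q(x)$ and $q(x)\theta(x)$, with coefficients depending only on its values of $Z$ and $Y$. It is therefore affine in $\cos\vartheta_j$ on box $j$, and free of the phases outside the boxes.

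Each box has probability $1/(2K)$. If $n\le Ke^{-C'\sqrt\ell}$ with $C'>d/(2s)$, the probability that some box contains at least $m$ observations is at most $K(n/K)^m=o(1)$.

Outside this event, the posterior density of the phases is a product of trigonometric polynomials, each of degree less than $m$. Each factor integrates to zero against $e^{ikm\vartheta_j}$ for every integer $k\ne0$. So, given the data, the variables $m\vartheta_j\bmod2\pi$ are independent and uniform. By (15),

$$\Delta_{f_u}(\widehat\pi)\le\sqrt5\,\epsilon\eta\sum_jy_j\cos(m\vartheta_j).$$

Given the data and the rule's randomization, the right side is symmetric about zero. The average probability of a positive gain is thus at most $1/2+o(1)$. A successful rule would make it at least $3/4-o(1)$ by Step 1. This is a contradiction for small $\rho_0$.

**Part (d).** Take $\theta=\sqrt{\rho^2+\Gamma}\,\chi$ and $u=\theta-\rho\chi$. Then $J(f_u)=\rho^2$ and $\|u\|\le\Gamma/(2\rho)$. By (15), every policy gains at most $5\|u\|^2$. □

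### A.4 PROOF OF COROLLARY 1

Use the segments as cells, take $\ell_j\equiv1$, and replace Lebesgue measure by the uniform probability on the segments. Then $H_j=H(j)$ and $w_K=w^\star$. Lemma 2 and the proof of Theorem 1 apply with no approximation error and with $K$ in place of $K_\Gamma$. For $K\ge\Gamma^{-2}$ and fixed $\rho$, every term in $N_{\rm true}+N_{\rm test}$ is at most $C_\rho K$. This gives both upper bounds.

For the lower bound, take uniform segments, $\chi=\sqrt2\,1\{x>K/2\}$, and $\chi_j=\sqrt K\,1\{x=j\}$ for $j\le K/2$. These functions are orthonormal, and the resulting $\theta$ and $u$ are bounded by $C\rho$. The proof of Theorem 2(a) applies with $K/2$ bumps. □

### A.5 PROOF OF THEOREM 3

Write $\Gamma=\Gamma_n$ and $k=k_{\beta^\star}$. Constants may now depend on $c_2$. Both $k$ and $W$ are bounded above and away from zero.

*Step 1: An upper bound under one demand function.* Put $\beta_\tau=\beta^\star+2\tau kh^\star D/|D|^2$, so that $m_{\beta_\tau}=2\tau kh^\star$. By (3),

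$$J(\beta_\tau)=\bar\rho^2-4\tau W+O(\tau^2).$$

Hence $f_{\beta_\tau}\in\mathcal F(\rho)$ for some $\tau=\{1+o(1)\}\Gamma/(4W)$.

For large $n$, the revenue $R_{\beta_\tau}$ is uniformly strongly concave and has slope $O(\tau)$ at the baseline. Its optimal price change $y$ is therefore $O(\tau)$. The pointwise gain is at most

$$2\tau kh^\star y-ky^2+O(\tau^3)\le\tau^2k(h^\star)^2+O(\tau^3).$$

Integrating gives

$$M(\rho)\le\sup_\pi\Delta_{f_{\beta_\tau}}(\pi)\le\{1+o(1)\}\Gamma^2/(16W). \tag{18}$$

*Step 2: The rule.* Compute $\widehat w,\widehat w',\widehat S$ as in Algorithm 1, with $K\asymp n/\log n$ small enough that $\varsigma\le2/n$. Let $\widehat W$ be the average of $k_{\widehat\beta'}\widehat h^2$ over the observations set aside. Return $\pi[t\widehat h]$, where $t=(\widehat S-\rho^2)_+/(4\widehat W)$, or $t=0$ if $\widehat W\le0$.

Lemma 2(d) gives $\widehat S-\bar\rho^2=O_p(n^{-1/2}+K^{-2s/d})=o_p(\Gamma)$. Lemma 2(a,b) gives $\sup_x\mathbb E|\widehat w(x)-w^\star(x)|^2\to0$. Since $\widehat w$ and $\widehat w'$ are independent,

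$$\sup_x\mathbb E|k_{\widehat\beta'}\widehat h^2-k(h^\star)^2|\to0.$$

Thus $\widehat W=W+o_p(1)$ and $t=\{1+o_p(1)\}\Gamma/(4W)$.

*Step 3: Its gain.* Fix any sequence $f_\beta\in\mathcal F(\rho)$, and put $\zeta=\|\beta-\beta^\star\|$. The clipped price change $y$ yields a revenue change of at least

$$m_\beta y-k_\beta y^2-Cy^2\min(|y|,1).$$

For $|y|\le c_0$ this is Taylor's theorem. For $|y|>c_0$ it follows from the pointwise bound used for (4).

We have $|k_\beta-k|\le C|\beta-\beta^\star|$. The function $v=|\beta-\beta^\star|+\min(|t\widehat h|,1)$ is bounded, as is $h^\star$. Hence

$$\langle\widehat h^2,v\rangle\le C\|v\|+C\|\widehat h-h^\star\|^2\le C\zeta+o_p(1).$$

Since also $\langle\widehat h^2,k\rangle=W+o_p(1)$, it follows that

$$\Delta_{f_\beta}(\widehat\pi)\ge t\langle\widehat h,m_\beta\rangle-t^2\{W+C\zeta+o_p(1)\}.$$

By (13) and $\|m_\beta\|\le C\zeta$, we have $|\langle\widehat h-h^\star,m_\beta\rangle|=o_p(\sqrt\Gamma)\,\zeta$. Identity (3) then gives

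$$2\langle\widehat h,m_\beta\rangle\ge\{1-o_p(1)\}\Gamma+c_0\zeta^2/2.$$

Finally, $Ct^2\zeta\le c_0t\zeta^2/4+C't^3$. Combining these bounds,

$$\Delta_{f_\beta}(\widehat\pi)\ge\{1-o_p(1)\}\frac{t\Gamma}2-t^2\{W+o_p(1)\}=\{1-o_p(1)\}\frac{\Gamma^2}{16W}.$$

The sequence $f_\beta$ was arbitrary, so this and (18) prove the guarantee.

With $\widehat h=h^\star$ and $t=\Gamma/(4W)$, the same calculation is deterministic and holds for all $f_\beta\in\mathcal F(\rho)$ at once. It gives $M(\rho)\ge\{1-o(1)\}\Gamma^2/(16W)$. Together with (18), this proves the formula for $M(\rho)$ and the optimality of the constant. □
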